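# RECOVERY THRESHOLDS FOR NOISY MIXED LINEAR REGRESSION WITH AN UNKNOWN GATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for mixed linear regression (MLR) usually require labels independent of the covariates, and noise that is Gaussian or small. We determine the worst-case sample complexity without these requirements. The covariates are standard Gaussian in $\mathbb R^d$ and the number $k$ of components is fixed. An arbitrary unknown gate assigns the labels, giving each component at least a small fixed probability. The errors are i.i.d. with an unknown law. Let $\sigma\ge1$ be the ratio of supplied bounds on the noise scale and on the diameter of the coefficients. Recovery to a small fixed fraction of the diameter bound takes

$$n\asymp d\,\sigma^{2\max\{2,k-1\}}+\sigma^{4k-2}$$

observations. It tolerates a fraction of order $\sigma^{-(2k-1)}$ of sequentially chosen response outliers, and no more. For separated components and known Gaussian noise, the minimax error is of order $\sigma^{2k-1}(\sqrt{d/n}+\epsilon)$ once this quantity is small enough. These estimators use exhaustive search. We also give polynomial-time estimators. For $k\ge4$ and $\sigma$ at most a small power of $d$, they use $\widetilde O(d^{(k-1)/2}\sigma^{2k+2})$ observations, at a smaller outlier fraction. A low-degree testing bound matches both exponents.

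## 1 INTRODUCTION

In MLR, each response is produced by one of several linear functions of the covariates, and the label of that function is hidden. In applications the label often depends on the covariates. A customer's segment, for example, is related to the customer's attributes. The conditional law of the label is called the *gate* (Jacobs et al., 1991). It is usually a nuisance, and in high dimension it cannot be estimated without a model.

Our starting point is the SARP-P estimator of Anonymous (2027), which handles two components with response outliers and an unknown noise law. That work asks for consistent recovery under both kinds of corruption. Its guarantee needs a noise quantile far below the separation, and the error bound stays above a multiple of that quantile for every sample size. It also assumes labels independent of the covariates. Yet its main tool, the product residual $\prod_j(y-x^\top\beta_j)$, vanishes on noiseless data however the labels are chosen.

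This suggests a question. If neither the gate nor the noise law is known, can the coefficients be recovered far below the noise level, and at what cost? We show that they can, and we find the cost up to constants for every fixed $k$ and fixed relative accuracy. Compared with independent labels, an unknown gate is statistically free for two or three components. Each further component multiplies the dimension term by $\sigma^2$.

### 1.1 Related Work

**Independent labels.** Chen et al. (2018) obtain minimax rates for two components, including the rate $\sigma(d/n)^{1/4}$ at low signal. Kwon et al. (2021) attain such rates with EM in the symmetric model. Cao et al. (2026) learn the joint law in time polynomial in $d$ and $k$ under Gaussian noise. Hunter & Young (2012) study identifiability with an unknown error density. Shen & Sanghavi (2019) treat response outliers without inlier noise. All of these works assume labels independent of the covariates.

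**Covariate-dependent labels.** Existing recovery results specify or restrict the gate. They cover smooth functions of a scalar covariate (Huang & Yao, 2012), softmax gates (Makkuva et al., 2019; Nguyen et al., 2025), Gaussian covariate clusters (Candocia et al., 2026), and self-selection (Zhou, 2026). Ghosh & Mazumdar (2024) analyze local iterations for an agnostic loss from a good initialization. We know of no earlier sharp noise dependence for an unrestricted gate.

**Moment methods.** The exponent $4k-2$ is familiar from location mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020). Our closest statistical precedent is the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ for Gaussian location mixtures (Doss et al., 2023). We follow their plan of finding a subspace and then matching moments inside it. Product residuals appear in Vidal et al. (2003) and Chen et al. (2018).

**Multi-index models.** Growing a subspace from conditional moments is the approach of Chen et al. (2021) and Diakonikolas et al. (2025). The latter work bounds prediction error with $d^{O(r)}$ samples, assuming that moments of order $r$ are informative. We must identify the informative orders in both the response and the covariates. Our contraction of odd tensors follows Hopkins et al. (2015). The low-degree calculation follows Damian et al. (2024), and quadrature-based hard instances go back to Diakonikolas et al. (2017).

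### 1.2 Main Contributions

- Theorem 4.1 gives matching bounds on the sample size and outlier fraction in the model of Section 2. Its key step is a rigidity property of gates, Lemma B.3.
- Theorem 4.2 gives the root-$n$ minimax rate, with its sharp power of $\sigma$, for separated components, known Gaussian noise and small enough target error.
- Theorems 4.3 and 4.4 give polynomial-time estimators and a low-degree barrier.

The table lists worst-case sample sizes without outliers, for $\sigma$ at most a small power of $d$ and up to logarithms.

| Components | Optimal | Our polynomial-time estimator | Low-degree barrier |
|---|---|---|---|
| $k=2$ | $d\sigma^4$ | $d\sigma^6$ | none proved |
| $k=3$ | $d\sigma^4$ | $d\sigma^{O(1)}$ | $d\sigma^8$ |
| $k\ge4$ | $d\sigma^{2k-2}$ | $d^{(k-1)/2}\sigma^{2k+2}$ | $d^{(k-1)/2}\sigma^{2k+2}$ |

## 2 PROBLEM FORMULATION

Fix $k\ge2$ and $p\in(0,1/k]$, and let $d\ge2$. The triples $(x_i,z_i,\xi_i)$ are i.i.d. with

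$$x\sim N(0,I_d),\qquad \mathbb P(z=j\mid x)=\pi_j(x),\qquad \mathbb P(z=j)\ge p\quad(j\in[k]).$$

The gate $\pi$ is any measurable map into the simplex. The error $\xi$ is independent of $(x,z)$. We scale the response so that

$$\max_{j,l}\|\beta_j-\beta_l\|\le1,\qquad \mathbb P(|\xi|\le\sigma)\ge3/4,\qquad\sigma\ge1 .$$

The coefficients need not be separated or near the origin. The error need not be symmetric or have a mean. The estimator receives this scaling and $k,p,\sigma$.

Write $t=x^\top\beta_z$ and $y^\circ=t+\xi$. An adversary replaces at most $\epsilon n$ of the $y_i^\circ$ by arbitrary values, giving the observed responses $y_i$. Unless stated otherwise the adversary is *sequential*: its action on row $i$ may use the model, the first $i$ clean triples and its own randomness. Anonymous (2027) allows the adversary to see the whole sample and allows nonidentical errors. Our model is narrower in these two respects.

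The loss $\mathcal E$ is the Hausdorff distance between the $k$ output vectors and $\{\beta_j\}$. Fix $\eta>0$. An estimator *recovers* if $\mathbb P(\mathcal E\le\eta)\ge0.9$ for every model and adversary above.

Constants $K$ depend only on $k$ and $p$. Constants $C$ and $c$ may also depend on $\eta$ and on the tolerances of the estimator. None depends on $n,d,\sigma,\epsilon$.

## 3 RECOVERY WITHOUT A GATE MODEL

We split the rows into a constant number of consecutive equal blocks. Each step uses new blocks, and $\widehat{\mathbb E}$ denotes a block average. Let $\tau>0$ be a small tolerance and put $m=\max\{2,k-1\}$.

### 3.1 Anchoring and noise cancellation

First compute a Huber regression estimate $\hat b$, with the cutoff of Lemma B.1, and subtract $x_i^\top\hat b$ from all later responses. After this shift, $\|\beta_j\|\le B$ for a constant $B=B(k)$.

Next put $\omega=\tau/\sigma$ and $\hat\psi_h=\widehat{\mathbb E}e^{\mathrm ih\omega y}$. Define

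$$g_l(y)=\operatorname{Re}\Big[(\mathrm i\omega)^{-l}\sum_{h=0}^l\binom lh(-1)^{l-h}\frac{e^{\mathrm ih\omega y}}{\hat\psi_h}\Big].\tag{1}$$

Dividing by $\hat\psi_h$ cancels the characteristic function of the noise. The conditional mean of $g_l(y^\circ)$ is then close to $a_l(t)$, where the monic polynomials $a_l$ are defined by

$$\sum_{l\ge0}a_l(u)\frac{\lambda^l}{l!}=\frac{e^{\lambda u}}{\mathbb Ee^{\lambda t}} .\tag{2}$$

We call $\Gamma_l(v)=\mathbb E[a_l(t)e^{\mathrm ix^\top v}]$ the *signature* of the model. It does not involve the noise. Its estimate is $\widehat\Gamma_l(v)=\widehat{\mathbb E}[g_l(y)e^{\mathrm ix^\top v}]$.

### 3.2 Subspace search

Both searches start from $V=\{0\}$.

**Exhaustive search.** Fix $\gamma>0$ and use one block. Look for $l\le m$, $v_0\in V$ and $v\perp V$, with $\|v_0\|,\|v\|\le1$, such that

$$\big|\widehat\Gamma_l(v_0+v)-e^{-\|v\|^2/2}\,\widehat\Gamma_l(v_0)\big|>2\gamma .\tag{3}$$

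Add $v$ to $V$, and repeat until no such choice exists.

**Spectral search.** Let $H_r(x)$ be the symmetric Hermite tensor, so that $\langle H_r(x),v^{\otimes r}\rangle=\mathrm{He}_r(x^\top v)$ for unit $v$. Fix a finite set $\Lambda$ of pairs $(l,r)$ and run $J$ rounds. In each round, form

$$\widehat T=\widehat{\mathbb E}\big[g_l(y)\,\phi(x^\top v_0)\,H_r(x)\big]\tag{4}$$

for all $(l,r)\in\Lambda$, $\phi\in\{\cos,\sin\}$ and $v_0$ in a $\tau$-net of the unit ball of $V$.

Convert $\widehat T$ to a matrix $\widehat A$ as follows. For $r=1$, it is a column. For even $r$, it is the square unfolding. For $r=2q+1\ge3$, view a tensor $Y$ as $d$ slices $Y_e\in\mathbb R^{d^q\times d^q}$ and put

$$M(Y,Y')=\sum_{e=1}^dY_e\otimes Y'_e,\qquad \widehat A=M(\widehat T,\widehat T'),$$

where $\widehat T'$ comes from a second block.

Take the top $N=\lceil\tau^{-2}\rceil$ left singular vectors of $\widehat A$. Reshape each into a matrix with $d$ rows, and add its top $N^2$ left singular vectors to $V$.

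### 3.3 Moment matching

A *candidate* consists of $k$ vectors in $V$ of norm at most $B$, and a gate on $V$ with label probabilities at least $p$. Fix a $\tau$-net $\mathcal N$ of the unit ball of $V$. Fix a finite family of candidates whose signatures on $\mathcal N$, for $l\le2k-1$, are $\tau$-dense among those of all candidates. In an orthonormal basis of $V$, both choices depend only on $k,p,\tau$ and $\dim V$.

Return the vectors of the family member whose signature $\Gamma'$ minimizes

$$\max_{l\le2k-1,\ v\in\mathcal N}|\widehat\Gamma_l(v)-\Gamma'_l(v)| .$$

## 4 FINITE-SAMPLE GUARANTEES

**Theorem 4.1 (Recovery threshold).** *Let $m=\max\{2,k-1\}$.*

*(i) For every $p$ and $\eta$, the estimator with exhaustive search and suitable tolerances recovers if*

$$n\ge C\{d\sigma^{2m}+\sigma^{4k-2}\},\qquad\epsilon\le c\,\sigma^{-(2k-1)} .$$

*If also $n\ge Cd\sigma^{4k-2}$, the adversary may see the whole sample.*

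*(ii) Let $p$ and $\eta$ be small enough in terms of $k$. No estimator recovers if*

$$n<c\{d\sigma^{2m}+\sigma^{4k-2}\}\qquad\text{or}\qquad\epsilon>C\sigma^{-(2k-1)} .$$

*This holds even if the noise is known to be $N(0,\sigma^2/4)$.*

Since $\eta$ is arbitrary, part (i) gives consistency at every fixed noise level as $d/n\to0$ and $\epsilon\to0$. Not knowing the noise law costs only a constant. For constant gates the proof gives the same statement with $m=2$ (Appendix B.4). An unknown gate therefore changes the threshold exactly when $k\ge4$.

**Theorem 4.2 (Root-$n$ rate).** *Suppose the noise law is known and $\|\beta_j-\beta_l\|\ge\delta_0>0$ for $j\ne l$. Put $\varrho=\sigma^{2k-1}(\sqrt{d/n}+\epsilon)$. Here $C$ and $c$ depend on $k,p,\delta_0$.*

*(i) If $\varrho\le c$, some estimator has $\mathcal E\le C\varrho$ with probability at least $0.9$.*

*(ii) Let the noise be $N(0,\sigma^2/4)$, let $p,\delta_0\le1/(2k)$, and let $\varrho\le\sigma^{-8k}$. No estimator has $\mathcal E\le c\varrho$ with probability $0.9$ for every model and adversary.*

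Extrapolating this rate would suggest that constant error needs $d\sigma^{4k-2}$ observations. Theorem 4.1 shows that far fewer suffice.

**Theorem 4.3 (Polynomial-time recovery).** *There is an integer $\ell=\ell(k,p)\ge2k$ with the following property. With suitable parameters, the estimator with spectral search recovers in time polynomial in $n$ and $d$ in either of these cases.*

*(a) $k=2$, $\ \epsilon\log^2(e/\epsilon)\le c\sigma^{-3}$, and*

$$n\ge C\big[\sigma^6+d\sigma^4+\min\{d\sigma^6,\ d^{3/2}\sigma^2\log^3(en)\}\big].$$

*(b) $k\ge3$, $\ \epsilon\log^k(e/\epsilon)\le c\sigma^{-\ell}$, and*

$$n\ge C\{d\sigma^{2\ell}+d^{(k-1)/2}\sigma^{2k+2}\}\log^k(en).$$

We count Huber regression and singular value decomposition as polynomial-time operations. For two components, the sample size in (a) is statistically optimal when $\sigma$ is bounded, and also when $\sigma^4\ge d\log^6(en)$.

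For a law $Q$ and a family $(P_v)$ with random $v$, define

$$\mathrm{Adv}_D=\sup_f\ \mathbb E_v\mathbb E_{P_v^n}f\big/(\mathbb E_{Q^n}f^2)^{1/2}.$$

Here $f$ ranges over polynomials of degree at most $D$ in the covariates. Their coefficients may be arbitrary functions of all responses and all first covariate coordinates.

**Theorem 4.4 (Low-degree barrier).** *Let $k\ge3$, and let $p,\eta$ be small enough in terms of $k$. There are models $P_v$, indexed by unit vectors $v\perp e_1$, with Gaussian noise and no outliers, and a law $Q$, such that for uniform $v$ and $1\le D\le d-1$,*

$$\log\mathrm{Adv}_D^2\le Kn\Big[\sigma^{-(2k+2)}\Big(\frac D{d-1}\Big)^{(k-1)/2}+\sigma^{-2}\Big(\frac D{d-1}\Big)^{k/2}\Big].$$

*An estimator that recovers from $n$ observations yields a test between $Q$ and every $P_v$ with total error at most $1/5$. The test uses $n+K\sigma^2$ observations and polynomial extra time.*

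Suppose $d>D\sigma^{4k}$. Then $\mathrm{Adv}_D=1+o(1)$ whenever $n=o((d/D)^{(k-1)/2}\sigma^{2k+2})$. This is the customary evidence of computational hardness (Kunisky et al., 2019). It is not a lower bound for all efficient algorithms.

**Proof mechanism.** Estimating $l$th conditional moments of $t$ costs $\sigma^{2l}$ observations in a known subspace, and $d\sigma^{2l}$ over all directions. So the question is how many moments a gate can keep independent of a direction that some coefficient uses.

If $k-1$ moments are independent of that direction, Lagrange interpolation expresses the gate as a rational function with only real poles. Gates are bounded, so the gate is constant along that direction. The second moment then reveals the direction. Conversely, a gate can hide one component from the first $k-2$ moments by reweighting the others.

## 5 CONCLUSION

We found the sample size and outlier fraction that govern recovery in Gaussian MLR with an unknown gate and an unknown noise law, for fixed $k$, $p$ and $\eta$. The constants come from compactness and are not explicit. Their dependence on $\eta$ remains open. So do the optimal power of $\sigma$ for efficient estimators when $k\in\{2,3\}$, and the threshold against an adversary that sees the whole sample.

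## A Auxiliary Results

In the upper bounds, $n$ and $\epsilon$ refer to one block. This changes only $C$ and $c$. The adversary is sequential, so earlier computations are independent of the clean data in the current block. We use a bounded number of events. Each can be given any fixed probability below one by enlarging $C$ and decreasing $c$.

**Gaussian polynomials** (Janson, 1997). We have

$$\mathbb E\langle H_r,A\rangle^2\le r!\|A\|_F^2,\qquad\|\mathbb E[fH_r]\|_F\le\sqrt{r!}\,\|f\|_2 .\tag{5}$$

A polynomial $F$ of degree $r$ satisfies $\|F\|_q\le q^{r/2}\|F\|_2$ for $q\ge2$. Also $\mathbb P(|F|\le u\|F\|_2)\le Ku^{1/r}$ for $r\le k$ (Carbery & Wright, 2001).

**Lemma A.1.** *Let the top homogeneous part of a Gaussian polynomial $F$ be a product of $k$ linear forms, each with standard deviation at least $\rho$. Every event $E$ of probability at least $p$ satisfies $\mathbb E[F^2\mathbf 1_E]\ge\rho^{2k}/K$.*

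*Proof.* For forms of unit variance, the norm of the top Hermite component of $F$ is a positive continuous function of their correlation matrix. Compactness and scaling give $\|F\|_2\ge\rho^k/K$. Anti-concentration gives $|F|\ge\|F\|_2/K$ outside an event of probability $p/2$. □

**Empirical averages.** We use symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). For Rademacher signs $\zeta_i$ and 1-Lipschitz functions with $f_i(0)=0$, it states that

$$\mathbb E\sup_u\Big|\sum_i\zeta_if_i(u_i)\Big|\le2\,\mathbb E\sup_u\Big|\sum_i\zeta_iu_i\Big|,$$

with $u$ in any bounded set. Together with Markov's inequality and a count of the replaced rows, it gives for each fixed bounded $f$

$$\sup_{\|v\|\le3}\big|\widehat{\mathbb E}f(y)e^{\mathrm ix^\top v}-\mathbb Ef(y^\circ)e^{\mathrm ix^\top v}\big|\le C\|f\|_\infty(\sqrt{d/n}+\epsilon).\tag{6}$$

For a single fixed $v$, Chebyshev's inequality replaces $d$ by $1$.

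**Random matrices** (Tropp, 2016). Let $S_i$ be independent and centered, with both dimensions at most $d'$. Put $v=\max\{\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|\}$. Then

$$\mathbb E\Big\|\sum S_i\Big\|\le K\sqrt{v\log2d'}+K\log(2d')\,(\mathbb E\max_i\|S_i\|^2)^{1/2}.\tag{7}$$

For independent positive semidefinite $S_i$,

$$\mathbb E\Big\|\sum S_i\Big\|\le K\Big\|\sum\mathbb ES_i\Big\|+K\log(2d')\,\mathbb E\max_i\|S_i\| .\tag{8}$$

**Gaussian smoothing.** Put $\varsigma=\sigma/2$, and let $\varphi_\varsigma$ be the $N(0,\varsigma^2)$ density. For a compactly supported signed measure $\mu$ with moments $\mu_l$, the Hermite generating function gives

$$\int\frac{(\mu*\varphi_\varsigma)^2}{\varphi_\varsigma}=\sum_{l\ge0}\frac{\mu_l^2}{l!\,\varsigma^{2l}} .\tag{9}$$

If $\mu'$ is a centered law on $[-A,A]$, Jensen's inequality gives $\mu'*\varphi_\varsigma\ge e^{-A^2/(2\varsigma^2)}\varphi_\varsigma$. Hence, as in Wu & Yang (2020),

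$$\chi^2(\mu*\varphi_\varsigma\,\|\,\mu'*\varphi_\varsigma)\le e^{A^2/(2\varsigma^2)}\sum_{l\ge1}\frac{(\mu_l-\mu'_l)^2}{l!\,\varsigma^{2l}} .\tag{10}$$

Consider two laws on $[-A,A]$, with $A\le2\varsigma$, that agree in all moments below order $h\le2k$. After a translation, (10) shows that their smoothed versions satisfy $\chi^2\le K(A/\sigma)^{2h}$.

## B Proof of Theorem 4.1

### B.1 Anchoring and noise cancellation

**Lemma B.1 (Anchor).** *Put $B_0=400(\sqrt k+1)$ and use the Huber cutoff $\lambda=\sigma+10(\sqrt k+B_0)$. If $n\ge Cd\sigma^2$ and $\epsilon\le c\sigma^{-2}$, then $\|\hat b-\beta_1\|\le B_0$, simultaneously for all choices of outliers.*

*Proof.* We may assume $\|X\|^2\le2n$. Then $\Delta_i=x_i^\top(\beta_{z_i}-\beta_1)$ has mean square at most $2k$. The Huber score is 1-Lipschitz and bounded by $\lambda$, and $x_i$ is centered and independent of $\xi_i$. The gradient of the average loss at $\beta_1$ therefore has norm at most

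$$2\sqrt k+K\lambda(\sqrt{d/n}+\sqrt\epsilon)\le2\sqrt k+1 .$$

For every unit $v$, at least $n/2$ unreplaced rows satisfy

$$|\xi_i|\le\sigma,\qquad|\Delta_i|\le10\sqrt k,\qquad0.1\le|x_i^\top v|\le10 .$$

Indeed, the first condition holds on at least $0.7n$ rows. The two other upper bounds each remove at most $0.02n$ rows. The lower bound removes at most $0.1n$, uniformly in $v$, by the VC inequality for slabs.

These rows stay in the quadratic part of the loss along the segment from $\beta_1$ to $\beta_1+B_0v$. The outward derivative at its end is thus at least $B_0/200-2\sqrt k-1>0$. Convexity completes the proof. □

From now on $\|\beta_j\|\le B=B_0+1$. The moments of $t$ are bounded, so the triangular maps between $(a_l(u))$ and $(u^l)$ have entries at most $K$.

**Lemma B.2 (Noise cancellation).** *Let $L$ depend only on $k,p$, and let $\tau$ be small. If $n\ge C\sigma^{2L}$ and $\epsilon\le c\sigma^{-L}$, then for $l\le L$ and all real $u$,*

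$$\|g_l\|_\infty\le C\sigma^l,\qquad|\mathbb E_\xi g_l(u+\xi)-a_l(u)|\le K\tau(1+|u|)^{l+1}.$$

*Proof.* Put $\chi(\lambda)=\mathbb Ee^{\mathrm i\lambda t}$. For $|\lambda|\le L\omega$, we have $|\chi(\lambda)|\ge1/2$ and

$$\operatorname{Re}\mathbb Ee^{\mathrm i\lambda\xi}\ge\tfrac34\cos(L\tau)-\tfrac14\ge\tfrac13 .$$

So $\psi_h=\chi(h\omega)\mathbb Ee^{\mathrm ih\omega\xi}$ has modulus at least $1/6$. Since $|\hat\psi_h-\psi_h|\le C(n^{-1/2}+\epsilon)$, the first bound follows. Replacing $\hat\psi_h$ by $\psi_h$ changes $g_l$ uniformly by at most $\tau$.

After this replacement, the mean of the bracket in (1) is $(\mathrm i\omega)^{-l}$ times the $l$th forward difference at zero, with step $\omega$, of $F(\lambda)=e^{\mathrm i\lambda u}/\chi(\lambda)$. It differs from $\mathrm i^{-l}F^{(l)}(0)=a_l(u)$ by at most $l\omega\sup_{[0,l\omega]}|F^{(l+1)}|\le K\tau(1+|u|)^{l+1}$. □

### B.2 Two rigidity lemmas

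Given a subspace $V$, put

$$u_j=P_{V^\perp}\beta_j,\qquad\theta_j=x^\top P_V\beta_j,\qquad s_j=x^\top u_j .$$

Call $(\theta,s,z)$ a *split model* if $\theta$ and $s$ are independent centered Gaussian vectors in $\mathbb R^k$, with variances at most $B^2$, and $\mathbb P(z=j)\ge p$ for all $j$. Set $t=\theta_z+s_z$.

The laws of split models form a weakly compact set that does not depend on $d$. Expectations of continuous functions of polynomial growth are continuous on this set.

**Lemma B.3 (Gate rigidity).** *If a split model satisfies $\mathbb E[t^l\mid\theta,s]=\mathbb E[t^l\mid\theta]$ for all $l\le m$, then $s=0$.*

*Proof.* Put $t_j=\theta_j+s_j$, and merge labels whose $t_j$ agree almost surely. The remaining $t_j$ are almost surely distinct. Let $S$ be the support of $s$, a linear subspace, and let $\pi_j(\theta,s)=\mathbb P(z=j\mid\theta,s)$. Fix $\theta$ outside a null set. For almost every $s\in S$,

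$$\pi_j(\theta,s)\prod_{l\ne j}(t_j-t_l)=\mathbb E\Big[\prod_{l\ne j}(t-t_l)\,\Big|\,\theta,s\Big].$$

The right side uses conditional moments of $t$ of order at most $k-1$, which do not depend on $s$. It is therefore a polynomial $F(s)$. The product on the left is a nonzero polynomial $G(s)$ with real affine factors. By continuity, $|F|\le|G|$ on all of $S$.

Restrict to any line through a point where $G\ne0$. All roots of $G$ on this line are real, and $F/G$ is bounded. So $F/G$ has no poles, is a polynomial, and is constant. Hence $\pi_j(\theta,s)=\pi_j(\theta)$.

The second conditional moment $\sum_j\pi_j(\theta)(\theta_j+s_j)^2$ is also constant in $s$. Its quadratic part $\sum_j\pi_j(\theta)s_j^2$ must vanish on $S$. Averaging over $\theta$ gives $p\sum_js_j^2=0$. □

**Lemma B.4 (Signatures identify coefficients).** *For every $\eta>0$ there is $\eta_1>0$, depending only on $k,p,\eta$, with the following property. Consider two models with coefficient norms at most $B$ and label probabilities at least $p$. Suppose their signatures differ by at most $\eta_1$ for $l\le2k-1$, on the unit ball of the span of all their coefficients. Then their coefficient sets are within Hausdorff distance $\eta/2$.*

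*Proof.* Otherwise take counterexamples with $\eta_1\to0$. Let $G\in\mathbb R^{2k}$ list the projections of $x$ on all the coefficients. Pass to a weak limit of $(G,z,z')$. The Hausdorff distance is a continuous function of the covariance of $G$, so it stays at least $\eta/2$.

In the limit, $\mathbb E[(a_l(t)-a'_l(t'))e^{\mathrm i\alpha^\top G}]=0$ for small $\alpha$, and by analyticity for all $\alpha$. Thus

$$\mathbb E[a_l(t)\mid G]=\mathbb E[a'_l(t')\mid G]\qquad(l\le2k-1).$$

Every neighborhood of $G=0$ has positive probability, and $|t|,|t'|\le\|G\|$. Hence $a_l(0)=a'_l(0)$. By (2), these values determine the polynomials, so $a_l=a'_l$.

The conditional laws of $t$ and $t'$ now share $2k-1$ moments and have at most $2k$ atoms in total. By the Vandermonde determinant, they coincide. Two coordinates of $G$ are either almost surely equal or almost surely different. Since every label has positive probability, each coordinate of either model equals a coordinate of the other. The Hausdorff distance is zero, a contradiction. □

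### B.3 Completion of the upper bound

Fix $\eta'>0$. Take $L=2k-1$, and take $\tau$ small in terms of $\gamma$. By Lemma B.2 and (6), for $l\le m$,

$$\sup_{\|v\|\le2}|\widehat\Gamma_l(v)-\Gamma_l(v)|\le K\tau+C\sigma^m(\sqrt{d/n}+\epsilon)\le\gamma/2 .$$

*The subspace has bounded dimension.* Put $f=e^{\mathrm ix^\top v_0}(e^{\mathrm ix^\top v}-e^{-\|v\|^2/2})$. Each step accepted by (3) has $|\mathbb Ea_l(t)f|>\gamma$. Its function $f$ depends only on the projection of $x$ on the new subspace, and is centered given the projection on the old one. These functions are therefore orthogonal, with norms at most one. Bessel's inequality gives $\dim V\le K/\gamma^2$.

*The subspace nearly contains the coefficients.* At termination, $|\mathbb Et^lf|\le K\gamma$ for all admissible $v_0,v$ and $l\le m$. We claim that $\max_j\|u_j\|\le\eta'$ if $\gamma$ is small in terms of $k,p,\eta'$. If not, compactness gives a split model with $s\ne0$ and

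$$\mathbb E\big[t^le^{\mathrm i\alpha^\top\theta}(e^{\mathrm i\alpha'^\top s}-\mathbb Ee^{\mathrm i\alpha'^\top s})\big]=0$$

for all small $\alpha,\alpha'$. Analyticity and Fourier uniqueness give the hypothesis of Lemma B.3, a contradiction.

*Moment matching succeeds.* The net $\mathcal N$ has bounded size and is independent of the last clean block. On $\mathcal N$, the error of $\widehat\Gamma_l$ for $l\le2k-1$ is at most

$$K\tau+C\sigma^{2k-1}(n^{-1/2}+\epsilon)\le K\tau .$$

The vectors $P_V\beta_j$, with gate $\mathbb E[\pi\mid P_Vx]$, form a candidate. On $V$, its signature is within $K\eta'$ of $\Gamma$. All signatures are $K$-Lipschitz in $v$. The selected candidate therefore has a signature within $K(\tau+\eta')$ of that candidate's signature on the unit ball of $V$.

Here $K$ does not depend on $\dim V$. Choose $\eta'\le\eta/2$, then $\gamma$, then $\tau$, so that $K(\tau+\eta')\le\eta_1$. Lemma B.4 gives $\mathcal E\le\eta$.

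Finally, suppose $n\ge Cd\sigma^{4k-2}$. Whatever the anchor, every statistic above combines averages of $e^{\mathrm ih\omega(y-x^\top\beta_1)}e^{\mathrm ix^\top v}$ with $|h|\le L$ and $\|v\|\le3$. The uniform bound (6) controls all of these to the required accuracy. Independence between blocks is then unnecessary. This proves (i).

### B.4 Lower bounds

Take noise $N(0,\varsigma^2)$.

*The term $\sigma^{4k-2}$.* For $0\le j\le2k-1$, give the coefficient $je_1/(2k)$ the constant weight $\binom{2k-1}j2^{2-2k}$. Even and odd $j$ define two models at Hausdorff distance $1/(2k)$. Their conditional moments agree through order $2k-2$.

Apply (10) when $|x_1|\le\varsigma$, and the trivial bound otherwise. The conditional squared Hellinger distance is at most $K(x_1/\sigma)^{4k-2}$. Averaging and Le Cam's inequality give $n\ge c\sigma^{4k-2}$.

*Outliers.* The same two models have total variation distance at most $K\sigma^{-(2k-1)}$. Suppose this is at most $\epsilon/2$. Under the first model, the adversary applies a maximal coupling of the responses given $x_i$, until its budget runs out. By Markov's inequality, the budget suffices with probability at least $1/2$. The observed law is then within total variation $1/2$ of a clean sample from the second model. Recovery would require distance at least $0.8$.

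*The term $d\sigma^{2m}$.* For bounded $d$, the first bound suffices. Otherwise take $e^{cd}$ unit vectors $v\perp e_1$ with pairwise inner products in $[-1/2,1/2]$.

For $k=2$, use $\pm v/2$ with equal weights. The divergence from pure noise is at most $\mathbb E\log\cosh\{(x^\top v)^2/(4\varsigma^2)\}\le K\sigma^{-4}$.

For $k\ge3$, put $\beta_j=(j-1)e_1/(2k)$ for $j<k$, and $\beta_k=v/2$. Let $P_0$ use the first $k-1$ labels uniformly. Let $L_j$ be the Lagrange basis for the nodes $x^\top\beta_1,\dots,x^\top\beta_{k-1}$. On the region $\{1\le x_1\le2,\ |x^\top v|\le1\}$, define

$$\pi_k=\alpha,\qquad\pi_j=\frac1{k-1}-\alpha L_j(x^\top\beta_k)\quad(j<k).$$

Elsewhere use the gate of $P_0$. For small $\alpha=\alpha(k)$, this is a gate whose label probabilities are bounded below in terms of $k$. By interpolation, its conditional moments equal those of $P_0$ through order $k-2$. So (10) bounds its divergence from $P_0$ by $K\sigma^{-2(k-1)}$.

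In both cases the coefficient sets are $1/2$-separated. Fano's inequality gives $n\ge cd\sigma^{2m}$, which proves (ii). □

For constant gates, independence of $z$ and $(\theta,s)$ persists in weak limits. Only the last paragraph of the proof of Lemma B.3 is then needed, so $m=2$ suffices. The construction with $\pm v/2$, with repeated coefficients, gives the matching lower bound.

## C Proof of Theorem 4.2

### C.1 Upper bound

Run the estimator of Theorem 4.1 with a small $\eta<\delta_0/4$. Its output $b^0$ can be indexed so that $\|b_j^0-\beta_j\|\le\eta$. For $b$ with $\|b_j-b^0_j\|\le\eta$, define the bounded product residuals

$$E_j=\frac{e^{\mathrm i\omega(t-x^\top b_j)}-1}{\mathrm i\omega},\qquad F_j=E_j\prod_{l\ne j}E_l^2 .$$

Expand $F_j$ and replace each $e^{\mathrm ih\omega t}$ by $e^{\mathrm ih\omega y}/\mathbb Ee^{\mathrm ih\omega\xi}$. On clean data, the result $\widehat F_j$ is conditionally unbiased. Using a new block, return a minimizer over $b$ of

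$$\max_j\sup_{\|v\|\le1}\big|\widehat{\mathbb E}[\widehat F_j\sin(x^\top v)]\big| .$$

By (6), this criterion is uniformly within $C\varrho$ of its population version, which vanishes at $b=\beta$.

Let $j$ maximize $\rho=\|\beta_j-b_j\|\le2\eta$, and put $u=(\beta_j-b_j)/\rho$. On $\{z\ne j\}$, $F_j$ contains the factor $E_z^2$ and has $L^2$ norm at most $K\rho^2$. On $\{z=j\}$, it equals

$$\rho\,(x^\top u)\prod_{l\ne j}\{x^\top(\beta_j-\beta_l)\}^2$$

up to an $L^2$ error $K\rho(\rho+\tau)$. Also $\|\tau^{-1}\sin(\tau x^\top u)-x^\top u\|_2\le K\tau$. Lemma A.1 gives

$$\tau^{-1}|\mathbb EF_j\sin(\tau x^\top u)|\ge\rho\{\delta_0^{2k}/K-K(\eta+\tau)\}\ge c\rho$$

for small $\eta$ and $\tau$. At the minimizer, $\rho\le C\varrho$.

### C.2 Lower bound

Let $P_0$ have equal weights and coefficients $\alpha_je_1$, where $\alpha_j=\{j-(k+1)/2\}/(2k)$. Choose a nonzero $(b,w)\in\mathbb R^{2k}$ such that

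$$\sum_j\{w_jF(\alpha_j)+b_jF'(\alpha_j)/k\}=0\quad\text{for all polynomials }F\text{ of degree at most }2k-2 .\tag{11}$$

There are only $2k-1$ equations, so a solution exists. The Vandermonde determinant shows that $b\ne0$. Normalize $\max_j|b_j|=1$.

For unit $v\perp e_1$, let $P_v$ have coefficients $\alpha_je_1+\delta b_jv$. Put $h=\delta x^\top v/x_1$. Use weights $1/k+hw_j$ when $|h|\le h_0$, and $1/k$ otherwise. For small $h_0=h_0(k)$, all weights are at least $1/(2k)$. We bound the conditional divergence from $P_0$ in three cases.

- If $|h|\le h_0$ and $|x_1|\le\varsigma$, the atoms are $x_1(\alpha_j+hb_j)$. By (11), the $l$th moment changes by at most $(K|x_1|)^l(h^2+|h|\mathbf 1\{l\ge2k-1\})$. By (10), the divergence is at most $Kh^4x_1^2+Kh^2(x_1/\sigma)^{4k-2}$.
- If $|h|\le h_0$ and $|x_1|>\varsigma$, revealing the label bounds the divergence by $K\delta^2(x^\top v)^2$. Moreover, $\mathbb P(|x_1|>\varsigma)\le K\sigma^{-(4k-2)}$.
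- If $|h|>h_0$, revealing the label gives the bound $Kh^2x_1^2\le K|h|^{5/2}x_1^2$.

Since $\mathbb E|h|^{5/2}x_1^2\le K\delta^{5/2}$, for $\delta\le\sigma^{-8k}$ we obtain

$$\mathrm{KL}(P_v\|P_0)\le K\delta^2\sigma^{-(4k-2)} .$$

Along the packing of Appendix B.4, these models are $\delta$-separated from one another and from $P_0$. Fano's inequality, or Le Cam's for bounded $d$, applies with $\delta=c\sigma^{2k-1}\sqrt{d/n}$. Pinsker's inequality and the coupling adversary apply with $\delta=c\sigma^{2k-1}\epsilon$. □

## D Proof of Theorem 4.3

### D.1 Informative moment orders

For a list $I=(j_1,\dots,j_r)$, write $s^{[I]}=\langle H_r(x),u_{j_1}\otimes\dots\otimes u_{j_r}\rangle$. This is the Wick product of $s_{j_1},\dots,s_{j_r}$, and it depends only on $s$ and its covariance. Call $\Lambda$ *rigid* if $s=0$ in every split model that satisfies

$$\mathbb E[t^ls^{[I]}\mid\theta]=0\quad\text{whenever }(l,|I|)\in\Lambda .\tag{12}$$

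**Lemma D.1.** *Take $l\ge0$ and $r\ge1$. For some even $\ell=\ell(k,p)\ge2k$, the set*

$$\Lambda_0=\{(l,r):r\le k-1,\ l+r\le2k\}\cup\{(l,2):l\le\ell\}$$

*is rigid. For $k=2$, so are*

$$\Lambda_1=\{r\le2,\ l+r\le4\},\qquad\Lambda_2=\{l\le1,\ r\le3\}\cup\{l\le2,\ r\le2\}.$$

*Proof.* Put $\rho_j=\|s_j\|_2$, and suppose $\rho=\max_j\rho_j>0$. For $I\subseteq[k]$, define

$$W_I=\mathbb E_{s'}\prod_{j\notin I}(t-\theta_j-s'_j),\qquad W=W_\varnothing,$$

where $s'$ is an independent copy of $s$. Thus $W_I$ is a polynomial in $(t,\theta)$ of degree $k-|I|$. The Hermite expansion of the product residual reads

$$0=\prod_{j=1}^k(t-\theta_j-s_j)=\sum_{I\subseteq[k]}(-1)^{|I|}W_I\,s^{[I]} .\tag{13}$$

Let $\rho_{j^*}=\rho$. On $\{z=j^*\}$, $W$ equals a Gaussian polynomial with top part $\prod_j(\theta_{j^*}-\theta_j+s_{j^*})$. Lemma A.1 gives $\|W\|_2\ge\rho^k/K$.

*The set $\Lambda_1$.* Multiply (13) by $W$ and take expectations. Every term with $I\ne\varnothing$ vanishes by (12). So $\mathbb EW^2=0$, a contradiction.

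*The set $\Lambda_0$.* Now only $I=\varnothing$ and $I=[k]$ survive. By (5), $\|W\|_2\le K\prod_j\rho_j$. Hence $\min_j\rho_j\ge\rho/K$.

Rescale so that $\rho=1$, and put $A=1+\sqrt{k+1}$. The event $\min_j|s_j|>2A+1$ has positive probability. This probability is lower semicontinuous in the covariance of $s$, so it is at least some $p_1(k,p)>0$.

Condition on $\theta$ with $\max_j|\theta_j|\le1$, an event of positive probability. The variable $Z=\sum_j(s_j^2-\rho_j^2)$ is always at least $-k$. It is at least $1$ when $|t|\ge A$. Whatever the gate, $|t|\ge2A$ with conditional probability at least $p_1$. Therefore

$$\mathbb E[t^\ell Z\mid\theta]\ge p_1(2A)^\ell-kA^\ell>0$$

for large even $\ell$. This contradicts (12).

*The set $\Lambda_2$.* Multiply $(t-\theta_1-s_1)(t-\theta_2-s_2)=0$ by $s^{[1,2]}$ and take expectations. By (12), $\operatorname{Var}(s_1s_2)=0$. We may thus assume $s_2=0$ and $\rho_1>0$.

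Multiplying the same identity by $s_1$ gives $\rho_1^2\,\mathbb E[t-\theta_2\mid\theta]=0$. The identity also gives $(t-\theta_2)^2=(t-\theta_2)(\theta_1-\theta_2+s_1)$, whose right side now has mean zero. But $t\ne\theta_2$ almost surely on $\{z=1\}$, a contradiction. □

### D.2 Tensor estimates with outliers

Write $H_i=H_r(x_i)$ and $R=n^{-1}\sum_i\zeta_iH_i$, with independent Rademacher signs. Let $R'$ be an independent copy. Put

$$\bar\epsilon=\epsilon\log^{r/2}(e/\epsilon),\qquad\vartheta=\begin{cases}d/n,&r\le2,\\ d^{r/2}\log^{r/2+1}(en)/n,&r\ge3,\end{cases}$$

and assume $\vartheta\le1$.

**Lemma D.2.** *Let $(x_i,w_i)$ be i.i.d. with $|w_i|\le1$. Let $\tilde w\in[-1,1]^n$ range over all vectors that differ from $w$ in at most $\epsilon n$ places. Put $E=n^{-1}\sum_i\tilde w_iH_i-\mathbb E[w_1H_1]$. Every seminorm with $|Y|_*\le\kappa\|Y\|_F$ satisfies*

$$\mathbb E\sup_{\tilde w}|E|_*\le K(\mathbb E|R|_*+\kappa\bar\epsilon).$$

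*Proof.* Symmetrization and contraction handle $\tilde w=w$. Write $|Y|_*=\sup_A\langle A,Y\rangle$, over a set of tensors with $\|A\|_F\le\kappa$. For any $\lambda>0$, the replacements add at most

$$2\epsilon\lambda+2\sup_A\frac1n\sum_i(|\langle A,H_i\rangle|-\lambda)_+ .$$

Take $\lambda=K\kappa\log^{r/2}(e/\epsilon)$. By the moment bound for Gaussian polynomials, each summand has mean at most $\kappa\epsilon$. Symmetrization and contraction bound the expected supremum of the centered average by $4\,\mathbb E|R|_*$. □

For $r=2q+1\ge3$, define $\nu(Y)^2=\sup\sum_e(U^\top Y_eU')^2$, over unit $U,U'\in\mathbb R^{d^q}$. Then $\nu(Y)\le\|Y\|_F$, and

$$\|M(Y,Y')\|_F\le\|Y\|_F\|Y'\|_F,\qquad\|M(Y,Y')\|=\|M(Y',Y)\|\le\|Y\|_F\,\nu(Y').\tag{14}$$

For the last inequality, test against matrices $F,G$ of unit Frobenius norm. This gives

$$\sum_e\langle Y_e,FY'_eG^\top\rangle\le\|Y\|_F\Big(\sum_e\|FY'_eG^\top\|_F^2\Big)^{1/2}.$$

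Diagonalizing $F^\top F$ and $G^\top G$ writes the last sum as a convex combination of terms at most $\nu(Y')^2$.

**Lemma D.3.** *For $r=1$ or even $r$, the unfolding of Section 3.2 satisfies $\mathbb E\|R\|\le K\sqrt\vartheta$. For odd $r\ge3$,*

$$\mathbb E\nu(R)\le K\sqrt\vartheta,\qquad\mathbb E\|M(R,R')\|\le K\vartheta .$$

*Proof.* For $r\le2$, use a sphere net and Bernstein's inequality (Vershynin, 2018).

Let $r\ge3$ and put $L=\log(en)$. The moment bound gives $\mathbb E\max_i\|H_i\|_F^2\le K(dL)^r$. By (5) and (7), the $d^b\times d^{r-b}$ unfolding of $R$, for $b\ge r/2$, has expected norm at most

$$K(\sqrt{Ld^b/n}+\vartheta).\tag{15}$$

This proves the even case.

For odd $r$, put $\alpha_1=\mathbb E\|M(R,R')\|$ and $\alpha_2^2=\mathbb E\nu(R)^2$. Condition on $R'$. For a fixed vector $U$, applying (5) to each coordinate of $M(H_i,R')U$ shows that

$$\|\mathbb EM(H_i,R')^2\|\le r!\,d^q\Big\|\sum_eR_e'^2\Big\| .$$

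The last norm is the squared norm of the $d^{q+1}\times d^q$ unfolding of $R'$. By (7), (14) and (15),

$$\alpha_1\le K\sqrt{Ld^q/n}\,\big(\sqrt{Ld^{q+1}/n}+\vartheta\big)+K\vartheta\alpha_2\le K\vartheta(1+\alpha_2).$$

Next, $\nu(R)^2=\sup(U\otimes U)^\top M(R,R)(U'\otimes U')$. Expand $M(R,R)$ over pairs of rows.

The sum over distinct pairs is four times the average, over uniform subsets $I\subseteq[n]$, of the sum over $I\times I^c$. By Jensen's inequality, each such sum has expected norm at most $\alpha_1$.

Equal pairs contribute at most $n^{-2}\|\sum_iH_i^\top H_i\|$, with $H_i$ unfolded to size $d\times d^{2q}$. By (5) and (8), this has mean at most $K(d/n+\vartheta^2)\le K\vartheta$.

Thus $\alpha_2^2\le K\vartheta(1+\alpha_2)$, and both claims follow. □

Let $T$ be the mean of (4) on clean data, and let $A$ be its matrix. Lemma B.2, (5) and (14) give $\|T\|_F,\|A\|_F\le K$. Put $\alpha=\|g_l\|_\infty(\sqrt\vartheta+\bar\epsilon)$. We claim that

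$$\mathbb E\|\widehat A-A\|\le K(\alpha+\alpha^2).\tag{16}$$

For $r=1$ or even $r$, this follows directly from Lemmas D.2 and D.3.

For odd $r\ge3$, put $E=\widehat T-T$ and $E'=\widehat T'-T$. Suprema below are over the replacements. The two lemmas give $\mathbb E\sup\nu(E)\le K\alpha$. By (14), this controls $M(T,E')$ and $M(E,T)$.

For $M(E,E')$, condition on the second clean block. Apply Lemma D.2 to the seminorm $Y\mapsto\sup\|M(Y,E')\|$, with $\kappa=\sup\nu(E')$. Then condition on $R$, and apply the lemma to $Y\mapsto\|M(R,Y)\|$, with $\kappa=\nu(R)$. The result is

$$\mathbb E\sup\|M(E,E')\|\le K\|g_l\|_\infty^2(\vartheta+\bar\epsilon\sqrt\vartheta+\bar\epsilon^2)\le K\alpha^2 ,$$

which proves (16).

### D.3 Completion

In case (a), use $\Lambda_1$ or $\Lambda_2$, according to which term attains the minimum. In case (b), use $\Lambda_0$. Note that $d^{r/2}\sigma^{2(2k-r)}$ is maximized over $2\le r\le k-1$ at an endpoint.

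The hypotheses then make $\sigma^l(\sqrt\vartheta+\bar\epsilon)$ as small as we wish on $\Lambda$. They also imply those of Lemmas B.1 and B.2. The number of matrices depends only on $\Lambda,J,\tau$. By (16), we may assume $\|\widehat A-A\|\le\tau$ for all of them.

Let $V'$ be the subspace after a round, and let $v\perp V'$ be a unit vector. The singular values of $\widehat A$ beyond the $N$th are at most $K\tau$. For unit $U$, each of its top $N$ left singular vectors has inner product at most $1/N$ with $v\otimes U$. Hence $\|A^\top(v\otimes U)\|\le K\tau$. For odd $r\ge3$, recall also that $\sum_e(U^\top T_eU')^2=(U\otimes U)^\top A(U'\otimes U')$. In all cases, for unit $v_2,\dots,v_r$,

$$|\langle T,v\otimes v_2\otimes\dots\otimes v_r\rangle|\le K\sqrt\tau .$$

The quantity $\sum_j\|P_V\beta_j\|^2$ increases with the rounds and is at most $kB^2$. So in some round, from $V$ to $V'$, every $u_j=P_{V^\perp}\beta_j$ satisfies $\|P_{V'}u_j\|\le K/\sqrt J$. Combine this with Lemma B.2, and extend from the net by Hölder's inequality. For all $v_0$ in the unit ball of $V$ and all $(l,|I|)\in\Lambda$,

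$$\big|\mathbb E[t^le^{\mathrm ix^\top v_0}s^{[I]}]\big|\le K(\sqrt\tau+J^{-1/2}).$$

As the right side tends to zero, every limiting split model satisfies (12). Lemma D.1 and compactness give $\max_j\|u_j\|\le\eta'$ for large $J$ and small $\tau$. Later rounds only enlarge $V$.

The moment-matching argument of Appendix B.3 now applies. The search uses a bounded number of matrices of size $d^{O(k)}$, and the candidate family has bounded size. □

## E Proof of Theorem 4.4

### E.1 The hard gate

Put $w=x_1$ and $s=x^\top v$, and let $g\sim N(0,1)$. Fix a small $\delta=\delta(k)$. Obtain a polynomial $F$ from $\prod_{j=1}^{k-1}(u+j\delta)$ by replacing each power $u^h$ by $\mathrm{He}_h(u)$. Then

$$\mathbb EF(g+u)=\prod_{j=1}^{k-1}(u+j\delta).$$

As $\delta\to0$, $F$ tends to $\mathrm{He}_{k-1}$. So $F$ has distinct real roots $c_1,\dots,c_{k-1}$ near the Gauss–Hermite nodes. Set

$$\beta_j=v-c_je_1\quad(j<k),\qquad\beta_k=0 .$$

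On label $j<k$, we have $s=t+c_jw$.

Let $\lambda_j(t,w)$ be the weights at the nodes $t+c_jw$ that integrate polynomials of degree at most $k-2$ exactly against $N(0,1)$. For $|t|\le k\delta$ and $|w-1|\le\delta$, they are close to the Gauss–Hermite weights, and hence positive. Define

$$W(t,w)=\mathbb E\prod_{j<k}(g-t-c_jw).$$

The difference between $\mathrm{He}_{k-1}$ and the node polynomial has degree at most $k-2$. Therefore

$$\sum_j\lambda_j\,\mathrm{He}_r(t+c_jw)=\begin{cases}0,&1\le r\le k-2,\\-W(t,w),&r=k-1.\end{cases}\tag{17}$$

The polynomial $tW(t,1)=t\prod_j(j\delta-t)$ has simple roots $0,\delta,\dots,(k-1)\delta$. For $0\le h\le k$, let $I_h$ be the interval with center $(h-\frac12)\delta$ and length $\delta/2$. There is $\delta_1\in(0,\delta]$ such that, for $|w-1|\le\delta_1$, the function $tW(t,w)$ is bounded away from zero on these intervals and alternates in sign across them. For such $w$, put

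$$f=\sum_{h=0}^k(-1)^h\binom kh\mathbf 1_{I_h},\qquad\kappa(t,w)=\frac{|f(t)|}{|tW(t,w)|} .$$

Set $\kappa=0$ for other $w$ and outside the intervals. Then $tW\kappa=\pm f$, with one fixed sign. Since $f$ is a $k$th finite difference,

$$\int t^l\,W(t,w)\,\kappa(t,w)\,dt=0\qquad(1\le l\le k).\tag{18}$$

Define the gate by

$$\pi_j=\alpha\,\frac{(\kappa\lambda_j)(s-c_jw,\,w)}{\varphi_1(s)}\quad(j<k),\qquad\pi_k=1-\sum_{j<k}\pi_j .$$

For small $\alpha=\alpha(k)$, we have $\pi_k\ge1/2$. All label probabilities are positive constants depending on $k$.

Given $w$, the pair $(z=j,t)$ has density $\alpha\kappa\lambda_j$ for $j<k$. On label $k$, $t=0$. Put $h_r=\mathrm{He}_r/\sqrt{r!}$. Equations (17) and (18), and independence of $s$ and $w$ when $l=0$, give for $r\ge1$

$$\mathbb E[t^lh_r(s)\mid w]=0\quad\text{if }l=0,\ \text{ or }r\le k-2,\ \text{ or }r=k-1\text{ and }l\le k .\tag{19}$$

Finally, shrink all coefficients by a factor depending on $k$, so that their diameter is at most one and $|t|\le1$. This preserves (19). Adding $N(0,\varsigma^2)$ noise defines $P_v$. Under $Q$, the pair $(w,y)$ has the same law, and the other coordinates of $x$ are independent standard Gaussians.

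### E.2 The low-degree bound

Put $b_r=\mathbb E(\mathbb E[h_r(s)\mid y,w])^2$. The density of $y$ given $w$ is at least $\varphi_\varsigma/2$. By (9),

$$b_r\le2\sum_l\frac{\mathbb E(\mathbb E[t^lh_r(s)\mid w])^2}{l!\,\varsigma^{2l}} .$$

Equation (19) and Bessel's inequality give

$$b_1=\dots=b_{k-2}=0,\qquad b_{k-1}\le K\sigma^{-(2k+2)},\qquad\sum_{r\ge1}b_r\le K\sigma^{-2}.$$

For one observation, the degree-$r$ part of $dP_v/dQ$ is $\mathbb E[h_r(s)\mid y,w]\,h_r(x^\top v)$. Its inner product with the corresponding part for $v'$ is $b_r\langle v,v'\rangle^r$. Write $(1+\sum_{r\ge1}b_ru^r)^n=\sum_jq_ju^j$, where $q_j\ge0$. Orthogonality gives

$$\mathrm{Adv}_D^2=\sum_{j\le D}q_j\,\mathbb E\langle v,v'\rangle^j$$

for independent uniform $v,v'$. For $j\le D$, these moments are at most $u^j$ with $u=\sqrt{D/(d-1)}\le1$. Hence $\log\mathrm{Adv}_D^2\le n\sum_{r\ge1}b_ru^r$, which is the stated bound.

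### E.3 From recovery to testing

The labels $j<k$ are used on disjoint bounded ranges of $s$, and $t\ne0$ on these labels. So for $w$ near $1$, the function $s\mapsto\mathbb E[t\mid w,s]$ is not constant. Choose $r\ge1$, depending only on $k$, such that $\psi(w)=\mathbb E[t\,h_r(s)\mid w]$ has $\mathbb E\psi^2>0$.

Run the estimator. Project each of its $k$ outputs onto $e_1^\perp$ and normalize the nonzero projections. For each resulting $\hat v$, average $y\,\psi(w)\,h_r(x^\top\hat v)$ over $K\sigma^2$ new observations.

Each summand has variance $O(\sigma^2)$. Its mean is zero under $Q$, and $\langle v,\hat v\rangle^r\,\mathbb E\psi^2$ under $P_v$. For small $\eta$, successful recovery gives some $\hat v$ with $\langle v,\hat v\rangle\ge1/2$.

Reject $Q$ if any of the averages exceeds $2^{-r-1}\mathbb E\psi^2$. Chebyshev's inequality bounds the total error by $1/5$. □
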